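# "Say It Again!" – An Exactly Unbiased Scheme for Estimating the Number of Affected Nodes Under Unknown, Sender-Independent Feedback Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—A gateway has to estimate the number $r$ of nodes affected by an event from only $N$ feedback messages. Cohen and Landau showed that their NATO! estimator has relative bias about $1/(N-1)$ when $1\ll N\ll r$. Their correction of this bias requires the number of lost messages to be known. We present a scheme that uses the same two broadcasts, START and STOP, and no acknowledgments, but lets nodes repeat their messages. Its bias is exactly 0 for every $r\ge1$ and $N\ge3$. This holds under any unknown pattern of loss, delay and reordering that ignores the sender and content of a message and eventually delivers $N$ messages. The distribution of the relative error depends neither on $r$ nor on this pattern, and its mean absolute value is $(1+o(1))\sqrt{8/(\pi N)}$ as $N\to\infty$. We prove that no START/STOP scheme has a smaller constant in the worst case over $r$ and the loss rate.

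**Index Terms**—feedback implosion, group size estimation, message loss, minimax estimation

## I. INTRODUCTION

In sensor, grid and wireless access networks, one event can affect thousands of nodes. The gateway needs to know roughly how many, but cannot afford a message from each. In the NATO! scheme of Cohen and Landau [1], every affected node sends a report (RPRT) when a random timer expires. The gateway stops the process after $N$ RPRTs and estimates the number $r$ of affected nodes from their times.

Let $\hat r$ be an estimate and let $\Delta=\hat r/r-1$ be its relative error. The main theorem of [1] (Theorem 2 there) states that $E\Delta\approx1/(N-1)$ when $1\ll N\ll r$ and no RPRT is lost. If $S$ RPRTs are lost, the bias becomes approximately $-(S-1)/(N+S-1)$. Cohen and Landau cancel this bias when $S$ is known, and point out that the gateway may not know it. Their other remedy is to acknowledge every RPRT.

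We show that neither knowledge of $S$ nor acknowledgments are needed. In our scheme, called AGAIN, nodes create tokens with random weights and repeat each token at a rate equal to its weight. The gateway ignores arrival times. It uses only the number of distinct tokens it has heard and the sum of their weights. We prove three results.

1. **Zero bias under unknown loss.** Suppose that the channel ignores the sender and content of RPRTs and eventually delivers $N$ of them. Then $E\Delta=0$ for all $r\ge1$ and $N\ge3$. The distribution of $\Delta$ is explicit, and is the same for every $r$ and every such channel (Theorems 1 and 2).
2. **Precision.** With a suitable choice of the scheme's one parameter, $\sqrt N\Delta$ tends to a normal distribution with variance 4, and $E|\Delta|\sim\sqrt{8/(\pi N)}$ (Theorem 3).
3. **Optimality.** Consider any scheme whose gateway broadcasts only START and STOP. In the worst case over $r$ and the loss rate, its mean absolute error and its error probabilities at scale $1/\sqrt N$ are asymptotically at least those of AGAIN. This holds even when losses are independent (Theorem 4).

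The optimal error is twice that of the unbiased timer estimator on a loss-free channel with $r\gg N$. For the mean squared error our bounds do not meet: the best constant lies between $4$ and $4+2\ln2$.

Section II gives the model and reviews earlier work. Section III describes the scheme, and Section IV analyzes its error. Section V proves the lower bound, and Section VI concludes.

## II. APPLICATION SCENARIOS AND RELATED WORK

### A. Application scenarios

We consider systems with the following properties.

**(M1)** The gateway broadcasts START and later STOP, and sends nothing else. All affected nodes receive START and share a clock. They do not hear each other.

**(M2)** There are $r\ge1$ affected nodes, with no known upper bound on $r$. They run the same program with independent random seeds, and each may send several RPRTs. Other nodes are silent.

**(M3)** The estimate uses at most the first $N$ RPRTs received. As in [1, Sec. V], lost RPRTs do not count toward $N$.

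We call a scheme satisfying M1–M3 a *START/STOP scheme*. For the channel we assume the following.

**(M4)** Number the RPRTs in the order in which they would be sent if there were no STOP. The channel may drop, delay and reorder them, but does not duplicate them. Its decisions are a function of the sequence of transmission times and of its own independent randomness. If infinitely many RPRTs are offered, it delivers at least $N$ with probability 1.

We call such a channel *blind*. Its rule is unknown to the gateway and may depend on $r$. The simplest example is *independent loss*, where each RPRT is delivered immediately with probability $q\in(0,1]$ and is otherwise lost.

Blind channels also model collisions between RPRTs that are close in time, overflow of the gateway's buffer, and bursts of jamming. These arise in the applications proposed in [1]. For example, a gateway that counts nodes in order to detect a denial-of-service attack cannot assume that it knows its uplink loss rate.

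### B. Related work

Estimators based on timers or probabilistic polling appear in [1]–[4]. They infer $r$ from the rate at which responses arrive. Under independent loss, this rate reflects $qr$ rather than $r$.

Without loss, the problem is well understood through work on counting distinct elements [5]–[7]. If $x_N$ is the $N$th smallest of $r\ge N\ge3$ uniform timers, then $(N-1)/x_N$ is unbiased and has relative variance $(r-N+1)/(r(N-2))$ [6]. This estimator remains preferable to ours when the channel is known to be loss-free. Estimators whose relative error has a parameter-free distribution appear in [5] and [8]. None of these results covers an unknown loss rate.

Capture–recapture methods [9] use repetitions, and need no knowledge of the loss rate. However, when all nodes are sampled at the same rate, $\Omega(\sqrt r)$ samples are necessary [10]. A similar square-root cost arises when a sum of arbitrary weights is estimated by proportional sampling [11]. We avoid this cost by designing the weights.

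Our weights are the jumps of a stable subordinator. Sampling from them is a classical subject [12], [13], and Proposition 1 below is a known fact of that theory (see [14]). We include its short proof. Stable laws and subordinators have also been used for counting and sampling in data streams [15], [16]. Our lower bound uses a local likelihood expansion and the testing argument of Ziv and Zakai [17].

Our contributions are the loss-independent scheme, its error analysis and the matching lower bound. We know of no earlier START/STOP scheme whose error tends to 0 with $N$ uniformly in both $r$ and the loss rate.

## III. THE ESTIMATION ALGORITHM OF AGAIN

The scheme has one parameter $\sigma\in(0,1)$, and we write $\alpha=1-\sigma$. Time is measured from the start of the protocol. A Gamma$(a)$ variable has density $x^{a-1}e^{-x}/\Gamma(a)$.

**Algorithm 1:** Every affected node does the following from START until STOP.

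- Create tokens at the points of a Poisson process with intensity $\sigma t^{\sigma-1}dt$.
- Give a token created at time $b$ the weight $w=G/b$, where $G$ is a fresh Gamma$(\alpha)$ variable.
- Send an RPRT containing $w$ at time $b$. Afterwards, send it again at the points of an independent Poisson process of rate $w$.

Different tokens have different weights with probability 1. Define

$$
\pi_j(n)=\prod_{i=1}^{n-1}\Big(1-\frac{j\sigma}{i}\Big),\qquad p=1-2\pi_1(N)+\pi_2(N). \tag{1}
$$

**Algorithm 2:** The gateway does the following, for a given $N\ge3$.

- Broadcast START, wait for $N$ RPRTs, and broadcast STOP.
- Let $K$ be the number of distinct weights received, let $A$ be the sum of these distinct weights, and put $D=N-\sigma K$.
- If $K\le2$, output $\hat r=0$. Otherwise, output

$$
\hat r=\frac{K-1}{p}\cdot\frac{\Gamma(D)}{\Gamma(D+\sigma)}\cdot A^{\sigma}. \tag{2}
$$

**Theorem 1:** For every $r$, the sequence of $N$ weights received by the gateway has the same distribution on every blind channel.

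*Proof:* Consider the process without STOP. The pairs $(b,w)$ of all $r$ nodes form a Poisson process with intensity

$$
r\sigma b^{\sigma-1}db\cdot\frac{b^{\alpha}w^{\alpha-1}e^{-bw}}{\Gamma(\alpha)}dw
=we^{-wb}db\cdot r\,\Pi(dw), \tag{3}
$$

where $\Pi(dw)=\sigma w^{-1-\sigma}dw/\Gamma(\alpha)$.

By the marking theorem, the weights form a Poisson process with intensity $r\Pi$. Given the weights, the creation times are independent exponential variables with rates $w$. Each token is therefore transmitted according to a Poisson process of rate $w$ that starts at time 0. The measure $\Pi$ is infinite and $\int\min(w,1)\,\Pi(dw)<\infty$, so the total weight $W$ is almost surely positive and finite.

Given the weights, the merged transmissions form a Poisson process of rate $W$. The tokens they carry are independent of each other and of the transmission times, and each equals the token of weight $w$ with probability $w/W$.

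A blind channel selects $N$ distinct positions in this sequence using only the times and its own randomness. Given the weights, the selected tokens are thus again $N$ independent draws with probabilities $w/W$. ∎

**Implementation Notes:**

1) A node stores only the tokens it has already sent. It can generate its $i$th creation time as $(E_1+\dots+E_i)^{1/\sigma}$, where the $E_j$ are independent standard exponential variables.

2) RPRTs sent while STOP is in transit are ignored and do not affect the estimate. We do not bound their number.

3) The analysis assumes that nodes can keep to their schedules, although the rates have no fixed upper bound. The common clock may be slowed down without affecting the estimate.

4) Weights may be rounded if tokens carry distinct labels. A relative rounding error of at most $\delta$ changes $\hat r$ by a factor between $1-\delta$ and $1+\delta$.

5) Loss that depends on the sender is not covered. Some restriction of this kind is necessary, because a node that can never be heard cannot be counted.

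## IV. PRECISION ANALYSIS AND ERROR CANCELLATION

We first find the exact distribution of the estimate and show that its bias vanishes. We then choose $\sigma$ and evaluate the error for large $N$. By Theorem 1, we may assume that every RPRT is delivered immediately. Let $K_n$ be the number of distinct tokens among the first $n$ RPRTs, so that $K=K_N$.

**Proposition 1:** The sequence $(K_n)$ is a Markov chain with $K_1=1$. From $K_n=k$ it moves to $k+1$ with probability $k\sigma/n$, and otherwise stays at $k$. Moreover,

$$
A^\sigma=r\,Y^\sigma/X, \tag{4}
$$

where, given $K$, the variables $X$ and $Y$ are independent Gamma$(K)$ and Gamma$(D)$ variables.

*Proof:* Partition $\{1,\dots,N\}$ according to the token carried by each RPRT. Fix a partition with $k$ blocks, of sizes $n_1,\dots,n_k$ in order of first appearance. Let the weights be $w_1,\dots,w_k$, and let the transmission times be $t_1<\dots<t_N=t$.

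In the joint density, token $i$ contributes the factor (3) for its creation at time $b_i$. It contributes $w_i^{n_i-1}e^{-w_i(t-b_i)}$ for its repetitions. The absence of other creations contributes $e^{-rt^\sigma}$. The product does not depend on $t_1,\dots,t_{N-1}$, and integrating them out gives

$$
\frac{t^{N-1}}{(N-1)!}\,e^{-rt^\sigma}\prod_{i=1}^k\frac{r\sigma}{\Gamma(\alpha)}\,w_i^{\,n_i-\sigma-1}e^{-w_it}.
$$

In the variables $x=rt^\sigma$ and $y_i=tw_i$, this density becomes

$$
\frac{\sigma^{k-1}}{(N-1)!}\,x^{k-1}e^{-x}\prod_{i=1}^k\frac{y_i^{\,n_i-\sigma-1}e^{-y_i}}{\Gamma(\alpha)}.
$$

Given the partition, $x,y_1,\dots,y_k$ are therefore independent Gamma variables with parameters $k,n_1-\sigma,\dots,n_k-\sigma$. Taking $X=x$ and $Y=\sum_i y_i=tA$ proves (4).

Integrating once more, the partition has probability

$$
\frac{\sigma^{k-1}(k-1)!}{(N-1)!}\prod_{i=1}^k\frac{\Gamma(n_i-\sigma)}{\Gamma(\alpha)}.
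$$

This formula holds for every sample size $n$ in place of $N$. Appending a singleton block multiplies it by $k\sigma/n$, which gives the transition probabilities. ∎

Induction on $n$ now gives

$$
P(K_n=1)=\pi_1(n),\qquad P(K_n=2)=\pi_1(n)-\pi_2(n). \tag{5}
$$

Hence the constant in (1) is $p=P(K\ge3)$, which is positive for $N\ge3$. Put

$$
m(D)=\frac{\Gamma(D)\,\Gamma(D+2\sigma)}{\Gamma(D+\sigma)^2}.
$$

**Theorem 2:** Let $N\ge3$, $\sigma\in(0,1)$ and $r\ge1$, and let the channel be blind. The distribution of $\Delta$ depends only on $N$ and $\sigma$. Furthermore, $E\hat r=r$ and

$$
E\Delta^2=\frac{1-p}{p}+\frac1{p^2}\,E\Big[\frac1{K-2}+\frac{K-1}{K-2}\big(m(D)-1\big);\ K\ge3\Big]. \tag{6}
$$

*Proof:* Since $E[Y^\sigma\mid K]=\Gamma(D+\sigma)/\Gamma(D)$, equations (2) and (4) give

$$
\frac{\hat r}{r}=\frac{\mathbf 1\{K\ge3\}}{p}\cdot\frac{K-1}{X}\cdot\frac{Y^\sigma}{E[Y^\sigma\mid K]}. \tag{7}
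$$

The distribution of the right-hand side does not involve $r$. Given $K\ge3$, the last two factors are independent. Each has mean 1, and their second moments are $(K-1)/(K-2)$ and $m(D)$. Averaging over $K$ proves both formulas. ∎

Equation (4) also gives confidence intervals for $r$ with exact coverage on every blind channel.

For the rest of this section we take

$$
\sigma=1-\frac{\ln2}{\ln N},\qquad\text{so that}\quad N^\sigma=\frac N2,\quad \alpha\ln N=\ln2. \tag{8}
$$

With this choice, about half of the received RPRTs are repetitions.

**Proposition 2:** Under (8), as $N\to\infty$:

(a) $K/N\to1/2$ in probability, and $P(K>3N/4)=o(\alpha)$;

(b) $1-p=o(1/N)$;

(c) $E[1/(K-2);K\ge3]=(2+2\ln2+o(1))/N$.

*Proof:* (a) For a positive integer $a$, let $f(k)=k(k+1)\cdots(k+a-1)$. Since $f(k+1)=(1+a/k)f(k)$, Proposition 1 gives $Ef(K_{n+1})=(1+a\sigma/n)Ef(K_n)$. Thus

$$
Ef(K)=\frac{\Gamma(1+a)}{\Gamma(1+a\sigma)}\cdot\frac{\Gamma(N+a\sigma)}{\Gamma(N)}.
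$$

Taking $a=1$ and $a=2$ gives $EK\sim N/2$ and $EK^2\sim N^2/4$. This proves the convergence in probability.

Next take $a=\lceil\ln N\rceil$. We use $K^a\le f(K)$ and $\Gamma(x+s)/\Gamma(x)\le(x+s)^s$. By Markov's inequality,

$$
P(K>3N/4)\le\left(\frac{(1+a)^\alpha(N+a)^\sigma}{3N/4}\right)^{a}=\Big(\frac23+o(1)\Big)^a=o(\alpha).
$$

(b) For $n\ge3$, comparing the factors in (1) gives

$$
|\pi_2(n)|\le\alpha\prod_{i=3}^{n-1}(1-\sigma/i)\le2\pi_1(n).
$$

Hence $P(K_n=2)\le3\pi_1(n)$ and $1-p\le4\pi_1(N)$. Finally,

$$
\pi_1(N)=\frac{\Gamma(N-\sigma)}{\Gamma(N)\Gamma(\alpha)}\sim\frac{2\alpha}{N}=o(1/N).
$$

(c) Define

$$
g_n=E\Big[\frac1{K_n-1};K_n\ge2\Big],\qquad h_n=E\Big[\frac1{(K_n-1)(K_n-2)};K_n\ge3\Big].
$$

The quantity in (c) equals $g_N-P(K=2)+h_N$. The transition probabilities give

$$
g_{n+1}=\Big(1-\frac\sigma n\Big)g_n+\frac\sigma n\pi_1(n),\qquad
h_{n+1}=\Big(1-\frac{2\sigma}n\Big)h_n+\frac\sigma nP(K_n=2).
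$$

Dividing the first recursion by $\pi_1(n+1)$ and summing, we obtain

$$
g_N=\pi_1(N)\sum_{n=1}^{N-1}\frac{\sigma}{n-\sigma}\sim\frac{2\alpha}N\Big(\frac1\alpha+\ln N\Big)=\frac{2+2\ln2}{N}.
$$

For the second recursion, start from $h_3\le1$ and use $P(K_n=2)\le3\pi_1(n)$. Induction gives

$$
h_N\le3\pi_1(N)+\prod_{i=3}^{N-1}(1-2\sigma/i)\le3\pi_1(N)+(3/N)^{2\sigma}=o(1/N).
$$

By (b), $P(K=2)=o(1/N)$ as well. ∎

**Theorem 3:** Let $\sigma$ be given by (8). As $N\to\infty$, uniformly over all $r\ge1$ and all blind channels, $\sqrt N\Delta$ converges in distribution to a normal variable with mean 0 and variance 4. Moreover,

$$
E|\Delta|\sim\sqrt{\frac{8}{\pi N}},\qquad E\Delta^2\sim\frac{4+2\ln2}{N}.
$$

*Proof:* Uniformity follows from Theorem 2. We use Wendel's inequality [18]: for $x>0$ and $0<\sigma<1$,

$$
x(x+\sigma)^{\sigma-1}\le\Gamma(x+\sigma)/\Gamma(x)\le x^\sigma .
$$

Together with (7), it shows that on $\{K\ge3\}$,

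$$
\ln\frac{\hat r}r=-\ln p-\ln\frac X{K-1}+\sigma\ln\frac YD+O(1/D).
$$

Both $K/N$ and $D/N$ tend to $1/2$ in probability. Condition on $K$ and apply the central limit theorem to $X$ and $Y$. The two middle terms, multiplied by $\sqrt N$, tend to independent centered normal variables, each of variance 2. Since $\ln p=o(1/N)$, this proves the limit distribution.

We next evaluate (6). Wendel's inequality gives $0\le m(D)-1\le\sigma/D$. Also, $\ln m(D)$ is a second difference of $\ln\Gamma$ with step $\sigma$, and $(\ln\Gamma)''(x)\sim1/x$. Hence $m(D)-1\sim\sigma^2/D$ as $D\to\infty$. It follows that

$$
N\,\frac{K-1}{K-2}\,\big(m(D)-1\big)\,\mathbf 1\{K\ge3\}
$$

tends to 2 in probability. This variable is at most 8 when $K\le3N/4$. It is always at most $2/\alpha$, because $D\ge\alpha N$. By Proposition 2(a), its mean tends to 2. Parts (b) and (c) of that proposition now give $NE\Delta^2\to4+2\ln2$.

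Since $NE\Delta^2$ is bounded, $\sqrt N|\Delta|$ is uniformly integrable. Its mean therefore tends to $2\sqrt{2/\pi}$. ∎

## V. THE EFFECT OF RPRT LOSS ON EVERY SCHEME

### A. Schemes with one RPRT per node

For comparison, we first give an elementary, non-asymptotic form of the bias formulas of [1]. With timers uniform on $[0,1]$, NATO! outputs the root $y>N-1$ of $\ell'(y)=0$, where

$$
\ell(y)=\sum_{i=0}^{N-1}\ln(y-i)+y\ln(1-x)
$$

and $x$ is the time of the $N$th received RPRT.

**Proposition 3:** Fix $N\ge2$, $S\ge0$ and $r\ge N+S$, and suppose that $x$ is the $(N+S)$th smallest timer. Then NATO! satisfies

$$
-\frac1r<E\Delta+\frac{S-1}{N+S-1}\le-\frac1{2r}.
$$

*Proof:* Put $y_0=N/x$. Then $\ell(y_0)-\ell(y_0-1)=\ln\frac{y_0(1-x)}{y_0-N}=0$, so $\ell'$ has mean 0 on $[y_0-1,y_0]$. Since $\ell'$ is strictly decreasing and convex, its root lies in $(y_0-1,\,y_0-\frac12]$. Now take expectations, using $E[1/x]=r/(N+S-1)$. ∎

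No other estimator can repair this when each node sends at most one RPRT and the loss rate is unknown. To see this, let $r$ be Poisson with mean $\lambda/q$, and let losses be independent with delivery probability $q$. The distribution of the received RPRTs does not depend on $q$. As $q\to0$, we therefore have $\hat r/r\to0$ in probability. The worst-case value of $E|\Delta|$ is thus at least 1, for every $N$.

### B. Arbitrary START/STOP schemes

The idea of the lower bound is as follows. At a suitably chosen loss rate, the first RPRT heard from a node carries information essentially only about $qr$. Later RPRTs from that node carry information only about $q$. With $k$ RPRTs of the first kind, the variance in $\ln r$ should be at least $1/k+1/(N-k)\ge4/N$. We now make this precise.

Fix a START/STOP scheme for each $N$, and assume independent loss. Let $\omega$ be the gateway's randomness, including the content of START. Given $\omega$, a node's seed $\xi$ determines the contents of its RPRTs and their times $s_1<s_2<\cdots$. We put $s_j=\infty$ if there is no $j$th RPRT. Let $F_j(t)=P(s_j\le t\mid\omega)$, and let $F_j(\infty)=P(s_j<\infty\mid\omega)$.

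We give the gateway extra information. Its *view* consists of $\omega$ and, for each of the first $N$ received RPRTs, the sender's seed, the index $j$, and which earlier RPRTs had the same sender. If fewer than $N$ RPRTs ever arrive, the view contains all of them.

We may assume that every $F_j$ is continuous. Indeed, let simultaneous RPRTs be ordered by independent uniform numbers $V$ attached to the nodes. Put $F=\sum_j2^{-j}F_j$, and replace each finite time $s$ by $F(s-)+V(F(s)-F(s-))$. This removes all atoms and almost surely preserves the order. The original times can still be read from the seeds.

**Choice of the loss rate.** Fix $H>0$ and an integer $L\ge1$, and put $M=4^L$. Below, $C$ denotes absolute constants, and $N$ is large enough that $e^{H/\sqrt N}\le2$.

Let $t^*=t^*(\omega)$ be the first time at which $\sum_{j\le M}F_j(t)=2/N$, or $\infty$ if there is no such time. Put $f_j=E\,F_j(t^*)$. Then $f_j$ is nonincreasing in $j$, and $\sum_{j\le M}f_j\le2/N$. Define

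$$
B(\rho)=\sum_{j\ge1}f_j\,\big(\rho(j-1)\big)^2e^{-\rho(j-1)/2}.
$$

Sum this over the $L$ values $\rho=2^{-L-1},\dots,2^{-2L}$, all of which are at least $1/M$. The sum of $x^2e^{-x/4}$ over a geometric progression of ratio 2 is bounded by an absolute constant. Hence

$$
\sum_\rho B(\rho)\le C\sum_{j\ge1}f_je^{-(j-1)/(4M)}\le C\sum_{b\ge0}e^{-b/4}\cdot\frac2N,
$$

where the last step groups the indices into blocks of length $M$. We can therefore fix a value $\rho$ in this set with

$$
B(\rho)\le\frac{C}{NL}. \tag{9}
$$

For $u\in[0,H]$, put

$$
\rho_u=\rho e^{-u/\sqrt N},\qquad q_u=1-e^{-\rho_u},\qquad \lambda_u=N^2e^{u/\sqrt N}/q_u .
$$

Let $P_u$ describe the system in which $r$ is Poisson with mean $\lambda_u$ and the delivery probability is $q_u$.

Call the first RPRT received from a node its *first reception*. Given $\omega$, the pairs $(\xi,j)$ of the first receptions form a Poisson process with intensity

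$$
N^2e^{u/\sqrt N}\,e^{-\rho_u(j-1)}\,\mathbf 1\{s_j<\infty\}\,P(d\xi\mid\omega). \tag{10}
$$

Each later RPRT of a node already heard is received independently with probability $q_u$.

Let $Q_u$ be the same model, except that $\rho_u$ is replaced by $\rho$ in (10). Later RPRTs are still received with probability $q_u$.

**Proposition 4:** The total variation distance between the views under $P_u$ and $Q_u$ is at most $CH/\sqrt L+2M/N$.

*Proof:* Poisson processes with finite intensities $f$ and $g$ have Hellinger affinity $\exp(-\frac12\int(\sqrt f-\sqrt g)^2)$. Their total variation distance is consequently at most $(\int(\sqrt f-\sqrt g)^2)^{1/2}$.

Apply this to the first receptions up to time $t^*$. We have $\rho/2\le\rho_u\le\rho$ and $\rho-\rho_u\le\rho H/\sqrt N$. By the mean value theorem and (9), the integral, averaged over $\omega$, is

$$
N^2e^{u/\sqrt N}\sum_jf_j\Big(e^{-\rho_u(j-1)/2}-e^{-\rho(j-1)/2}\Big)^2\le\frac{NH^2}{2}B(\rho)\le\frac{CH^2}{L}.
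$$

By Jensen's inequality, the two models can be coupled so that all receptions up to $t^*$ agree, except with probability $CH/\sqrt L$.

If $t^*=\infty$, the views then agree. Otherwise, count under $P_u$ the RPRTs received by time $t^*$ whose index is at most $M$. Given $\omega$, this is a compound Poisson variable with mean $\mu=2Ne^{u/\sqrt N}\ge2N$ and variance at most $M\mu$. By Chebyshev's inequality, it is below $N$ with probability at most $4M/\mu\le2M/N$. Outside this event, the view is complete by time $t^*$. ∎

Let $\Phi$ be the standard normal distribution function.

**Proposition 5:** Fix $z>0$ and $u\in[0,H-2z]$. For any events $\mathcal E_N$ determined by the view,

$$
\liminf_{N\to\infty}\big[Q_u(\mathcal E_N)+Q_{u+2z}(\mathcal E_N^c)\big]\ge2\Phi(-z).
$$

*Proof:* We generate the view under $Q_u$ from exponential variables of two types.

Let $\Lambda(t)=N^2\sum_je^{-\rho(j-1)}F_j(t)$, which is continuous. On the time scale $\Lambda$, the gaps between first receptions are exponential with rate $e^{u/\sqrt N}$, and points beyond $\Lambda(\infty)$ are discarded. Given its time, the pair $(\xi,j)$ of a first reception has a distribution that does not depend on $u$.

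Next, list in time order the RPRTs sent by nodes already heard. The gaps between received RPRTs in this list are independent geometric variables with parameter $q_u$. Each can be generated as $\lceil E'/\rho\rceil$, where $E'$ is exponential with rate $e^{-u/\sqrt N}$.

Keep one pending variable of each type, and replace it when it produces a reception. The first $N$ receptions require at most $N+1$ variables. Draw additional ones, if necessary, so that there are exactly $N+1$. The $i$th variable has rate $e^{\epsilon_iu/\sqrt N}$, where the sign $\epsilon_i=\pm1$ is determined before it is drawn. All other steps are independent of $u$.

Under $Q_u$, multiplying each variable by its rate gives independent standard exponential variables $E_i$. The log-likelihood ratio of $u+2z$ against $u$, for the whole record, is

$$
\ln R_N=\sum_{i=1}^{N+1}\Big[\frac{2z\epsilon_i}{\sqrt N}-\big(e^{2z\epsilon_i/\sqrt N}-1\big)E_i\Big]=2zZ_N-2z^2+o_P(1),
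$$

where $Z_N=N^{-1/2}\sum_i\epsilon_i(1-E_i)$.

The terms $\epsilon_i(1-E_i)$ are martingale differences with conditional variance 1 and bounded conditional fourth moments. By the martingale central limit theorem [19, Cor. 3.1], $Z_N$ tends to a standard normal variable $Z$. The two error probabilities of any test sum to at least

$$
E\min(1,R_N)\longrightarrow E\min\big(1,e^{2zZ-2z^2}\big)=2\Phi(-z).\qquad∎
$$

**Theorem 4:** Consider any sequence of START/STOP schemes, one for each $N$, under independent loss. For every $y>0$ and $a>0$,

$$
\liminf_{N\to\infty}\ \sup_{r,q}\,P\big(\sqrt N|\Delta|\ge y\big)\ge2\Phi(-y/2),
$$

$$
\liminf_{N\to\infty}\ \sup_{r,q}\,E\big(\sqrt N|\Delta|\big)^a\ge E|2Z|^a,
$$

where $Z$ is standard normal and the suprema are over $r\ge1$ and $q\in(0,1]$. The same bounds hold if $q$ is restricted to $[q_{\min},1]$, for any positive sequence $q_{\min}=q_{\min}(N)\to0$.

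*Proof:* Fix $0<z<H/2$ and $u\in[0,H-2z]$. Propositions 4 and 5 give

$$
P_u(\hat r\ge\lambda_{u+z})+P_{u+2z}(\hat r<\lambda_{u+z})\ge2\Phi(-z)-\frac{CH}{\sqrt L}-o(1). \tag{11}
$$

Since $x/(e^x-1)\ge1-x/2$, we have

$$
\sqrt N\,\frac{d\ln\lambda_u}{du}=1+\frac{\rho_u}{e^{\rho_u}-1}\ge2-2^{-L-2}.
$$

Also, $\lambda_u\ge N^2$, so $r/\lambda_u=1+O_P(1/N)$ under $P_u$. Put $c=2-2^{-L}$. Apart from events of probability $o(1)$, the first event in (11) implies $r\ge1$ and $\sqrt N\Delta\ge cz$. The second likewise implies $r\ge1$ and $\sqrt N\Delta\le-cz$.

Let $\bar P$ be the mixture of the $P_u$ with $u$ uniform on $[0,H]$. Integrate (11) over $u\in[0,H-2z]$, and apply Fatou's lemma. The upper and lower tails of $\Delta$ are disjoint events, so

$$
\liminf_{N\to\infty}\bar P\big(r\ge1,\ \sqrt N|\Delta|\ge cz\big)\ge\Big(1-\frac{2z}H\Big)2\Phi(-z)-\frac{CH}{\sqrt L}. \tag{12}
$$

A supremum over $(r,q)$ is at least the average under $\bar P$. Take $z=y/c$, let $L\to\infty$, and then let $H\to\infty$. This proves the first bound.

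The mixture $\bar P$ does not depend on $z$. We may therefore integrate (12), with $z=y/c$, against $ay^{a-1}dy$ over a bounded interval $[0,y_0]$, again using Fatou's lemma. Letting $L$, $H$ and $y_0$ tend to infinity, in that order, proves the second bound.

For fixed $L$, every delivery probability used above is at least $1-e^{-1/(2M)}$. This exceeds $q_{\min}(N)$ for large $N$, which proves the last claim. ∎

Independent loss is a blind channel. Theorems 3 and 4 therefore determine the best possible mean absolute error:

$$
\inf_{\text{START/STOP schemes}}\ \ \sup_{r\ge1,\ \text{blind channels}}E\left|\frac{\hat r}{r}-1\right|=(1+o(1))\sqrt{\frac{8}{\pi N}}.
$$

The value is the same if the supremum is restricted to independent loss, or if the infimum is restricted to unbiased schemes.

## VI. CONCLUSIONS AND FUTURE WORK

The bias correction of [1] is approximate, assumes $1\ll N\ll r$, and needs the number of lost RPRTs. We showed that repeated RPRTs with random weights give exactly zero bias for every $r\ge1$ and $N\ge3$, on every blind channel. Among START/STOP schemes, the resulting mean absolute error and error probabilities are asymptotically optimal in the worst case over $r$ and the channel.

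Three questions remain open. The best constant for the mean squared error is only known to lie between $4$ and $4+2\ln2$. Our lower bound does not apply when the delivery probability has a fixed, known positive lower bound, or when the gateway may send further broadcasts or acknowledgments. Finally, we have not determined what precision is possible when nodes have different, unknown loss rates.
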